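\documentclass[twoside,11pt,leqno]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[english]{babel}

\newcommand{\R}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}

\newtheorem{defn}{Definition}
\newtheorem{res}{Lemma}
\newtheorem{thm}{Theorem}

\renewenvironment{proof}{\noindent{\bf Proof:} }{\hfill $\square$ \\}

\begin{document}
\thispagestyle{empty}
\begin{center}
{\Large\sc A short proof of Van Lieshout's ratio formula for the
cross $J$-function of a bivariate random measure}\\[.3in]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{verse}
{\footnotesize
\noindent
{\bf Abstract}\\
\noindent
The cross $J$-function of a coverage-reweighted moment stationary random
measure is defined by a series of integrated cumulant densities. Van Lieshout
showed that it is the ratio of a Palm Laplace functional to the ordinary one
when this series and the moment series of the denominator converge absolutely.
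We give a short proof by applying a finite identity to the Taylor polynomials
of $e^{-y}$. The proof needs neither Palm moments nor the expansion of the
logarithm of the Laplace functional, and of the moment series it asks only
that the terms tend to zero. An example shows that this last condition cannot
be omitted.
\\[0.2in]

\noindent
{\em Keywords \& Phrases:}
coverage-reweighted moment stationarity, cumulant density, $J$-function,
Laplace functional, multivariate random measure, Palm distribution.

}
\end{verse}

\section{Introduction}

The $J$-function of a stationary point process \cite{LiesBadd96} is the ratio
of two probabilities that a ball is empty, one under the reduced Palm
distribution and one under the law of the process. It can be expanded in the
$n$-point correlation functions \cite{Kers98,Lies06}. For inhomogeneous point
processes the expansion serves as the definition, and the representation as a
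ratio becomes a theorem. This was proved in \cite{Lies11} and carried over to
space-time and marked processes in \cite{CronLies15,CronLies16}. The
counterpart for random measures is the main result of \cite{Lies18}, its
Theorem~3: under coverage-reweighted moment stationarity, and provided two
series converge absolutely, the cross $J$-function is a ratio of Laplace
functionals. All our references to \cite{Lies18} are to the arXiv version.

The proof in \cite{Lies18} adapts that in \cite{Lies11}, and we know of no
other. It treats the denominator through the cumulant expansion of the
logarithm of the Laplace functional. For the numerator, it computes all Palm
moments in a separate theorem, inserts them in a series and expands each term
over set partitions. The outcome is a fourfold sum of products of integrated
cumulants, which is factorised by a combinatorial argument whose details are
left to the reader.

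Our aim is to reach the same conclusion without this sum. We show that the
mean of a {\em polynomial\/} in the mass of a ball, seen from the first
component, is a finite linear combination of the ordinary means of its
derivatives. The theorem then reflects the fact that all derivatives of
$e^{-y}$ are equal up to sign, so that the Laplace functional is a common
factor. The passage from polynomials to the exponential is immediate because
the Taylor polynomials of $e^{-y}$ lie alternately above and below it for
$y \geq 0$. No infinite series is integrated or rearranged.

Two devices are retained from \cite{Lies11,Lies18}: singling out the block of
a partition that contains the origin, and integrating the origin over a test
set. The polynomial identity is an analogue for random measures of Barbour's
expansion of $\EE[ X f(X) ]$ in the cumulants of a random variable $X$
\cite{Barb86}, in the polynomial form given in \cite[Section~2]{NourPecc10}.
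The recursion between moments and cumulants behind it is classical, see
\cite[Section~4.4]{Ruel69}. The limit argument combines Bonferroni-type bounds
with the idea of the textbook proof of Mertens' theorem on products of series.
Our contribution is the observation that these tools suffice.

Section~\ref{S:moments} contains the definitions and Section~\ref{S:J} the
theorem and its proof. In Section~\ref{S:examples} we discuss the convergence
assumptions by means of two examples. Two remarks on null sets are collected
in the Appendix.

\section{Moments and cumulants of random measures}
\label{S:moments}

The setting is that of \cite{Lies18}. Let $\Psi = (\Psi_1, \Psi_2)$ be a pair
of random locally finite Borel measures on $\R^d$, regarded as a single random
measure on $\R^d \times \{1, 2\}$. Suppose that its moment measures of all
orders $k$ are locally finite with densities $p_k$, and that $\inf p_1 > 0$.
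Define the reweighted measures and densities
\[
d\Phi_i(x) = \frac{d\Psi_i(x)}{p_1(x,i)}, \qquad
\rho_k(z_1, \dots, z_k) = \frac{p_k(z_1, \dots, z_k)}{p_1(z_1) \cdots p_1(z_k)},
\qquad \rho_0 = 1,
\]
where $z_l = (x_l, i_l)$. By the definition of a moment measure, for
measurable $h \geq 0$,
\begin{equation}
\label{e:moments}
\EE \int h(x_1, \dots, x_k) \, d\Phi_{i_1}(x_1) \cdots d\Phi_{i_k}(x_k) =
\int h(x_1, \dots, x_k) \, \rho_k(z_1, \dots, z_k) \, dx_1 \cdots dx_k .
\end{equation}

\begin{defn}
The coverage-reweighted cumulant densities $\xi_k$, $k \geq 1$, are determined
recursively by
\begin{equation}
\label{e:cumulants}
\rho_k(z_1, \dots, z_k) = \sum_{\pi} \prod_{D \in \pi} \xi_{|D|}(z_D),
\end{equation}
where $\pi$ runs through the partitions of $\{1, \dots, k\}$ and
$z_D = (z_l)_{l \in D}$. One calls $\Psi$ coverage-reweighted moment stationary
if each $\xi_k$, and hence each $\rho_k$, is unchanged when all locations $x_l$
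are shifted by the same vector.
\end{defn}

The $\rho_k$ are locally integrable since $\inf p_1 > 0$, and by induction so
are the $\xi_k$.

The Palm distributions $P^{(a,1)}$, $a \in \R^d$, with expectations
$\EE^{(a,1)}$, are defined by the Campbell--Mecke formula
\cite[Section~13.1]{DaleVere08}. In terms of $\Phi_1$ it reads
\begin{equation}
\label{e:CM}
\EE \int g(a, \Psi) \, d\Phi_1(a) = \int \EE^{(a,1)} g(a, \Psi) \, da
\end{equation}
for measurable $g \geq 0$. It determines $P^{(a,1)}$ up to a Lebesgue null set
of points $a$. Finally, for $u \geq 0$, the Laplace functionals are
$L(u) = \EE \exp[ - \int u \, d\Psi ]$ and
$L^{(a,1)}(u) = \EE^{(a,1)} \exp[ - \int u \, d\Psi ]$.

\section{The inhomogeneous cross $J$-function}
\label{S:J}

Write $\ell$ for Lebesgue measure and $B(a,t)$ for the closed ball with centre
$a$ and radius $t \geq 0$.

\begin{defn}[\cite{Lies18}]
\label{d:J}
For a coverage-reweighted moment stationary $\Psi$, put $J_{12}^{(0)}(t) = 1$
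and, for $j \geq 1$,
\[
J_{12}^{(j)}(t) = \int_{B(0,t)^j}
\xi_{j+1}( (0,1), (x_1, 2), \dots, (x_j, 2) ) \, dx_1 \cdots dx_j .
\]
The cross $J$-function is
\[
J_{12}(t) = \sum_{j=0}^\infty \frac{(-1)^j}{j!} \, J_{12}^{(j)}(t)
\]
whenever this series converges absolutely.
\end{defn}

Fix $t$, let $u_t^a(x,i) = 1\{ x \in B(a,t), \, i = 2 \} / p_1(x,i)$ and set
$Y_a = \Phi_2( B(a,t) )$, so that
\[
L(u_t^a) = \EE e^{-Y_a}, \qquad L^{(a,1)}(u_t^a) = \EE^{(a,1)} e^{-Y_a} .
\]
By (\ref{e:moments}) and the invariance of $\rho_k$, the moments
$m_k = \EE Y_a^k$ do not depend on $a$. The series expansion of $L(u_t^a)$ is
$\sum_k (-1)^k m_k / k!$.

\subsection{An identity for polynomials}

The sum in the following lemma is finite, so no convergence assumption is
involved.

\begin{res}
\label{l:poly}
Let $\Psi$ be coverage-reweighted moment stationary. For every polynomial $f$,
with derivatives $f^{(j)}$, and every bounded Borel set $A \subset \R^d$,
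\[
\EE \int_A f(Y_a) \, d\Phi_1(a) =
\ell(A) \sum_{j \geq 0} \frac{J_{12}^{(j)}(t)}{j!} \, \EE f^{(j)}(Y_0) .
\]
\end{res}

\begin{proof}
By linearity we may take $f(y) = y^k$. A partition of $\{0, 1, \dots, k\}$
consists of a block $\{0\} \cup D$ and an arbitrary partition of
$D^c = \{1, \dots, k\} \setminus D$. Hence (\ref{e:cumulants}) gives
\[
\rho_{k+1}(z_0, z_1, \dots, z_k) = \sum_{D \subseteq \{1, \dots, k\}}
\xi_{|D|+1}(z_0, z_D) \, \rho_{k-|D|}(z_{D^c}) .
\]
Put $z_0 = (a,1)$ and $z_l = (x_l, 2)$, and integrate over
$x_1, \dots, x_k \in B(a,t)$ and $a \in A$. By (\ref{e:moments}), the left hand
side becomes $\EE \int_A Y_a^k \, d\Phi_1(a)$. On the right, by translation
invariance, each of the $\binom{k}{j}$ sets $D$ of size $j$ contributes
$\ell(A) \, J_{12}^{(j)}(t) \, m_{k-j}$. Since
$\binom{k}{j} m_{k-j} = \EE f^{(j)}(Y_0) / j!$, this is the claim.
\end{proof}

\subsection{Representation by Laplace functionals}

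\begin{thm}
\label{t:main}
Let $\Psi$ be coverage-reweighted moment stationary and $t \geq 0$. Assume that
the series for $J_{12}(t)$ converges absolutely and that $m_k / k! \to 0$, as
is the case when the series expansion of $L(u_t^a)$ converges. Then $L(u_t^a)$
is the same for all $a \in \R^d$, and
\begin{equation}
\label{e:ratio}
J_{12}(t) = \frac{L^{(a,1)}(u_t^a)}{L(u_t^a)}
\end{equation}
for almost all $a \in \R^d$, whichever version of the Palm distributions is
used.
\end{thm}

\begin{proof}
Let $f_n(y) = \sum_{k=0}^n (-y)^k / k!$, with $f_n = 0$ for $n < 0$. Then
$f_n^{(j)} = (-1)^j f_{n-j}$ and, by the sign of the remainder in Taylor's
formula,
\begin{equation}
\label{e:bounds}
f_{2n+1}(y) \leq e^{-y} \leq f_{2n}(y), \qquad y \geq 0, \; n \geq 0.
\end{equation}
The numbers $c_n = \EE f_n(Y_a)$ do not depend on $a$. They satisfy
$c_{2n+1} \leq L(u_t^a) \leq c_{2n}$ and
$c_{2n} - c_{2n+1} = m_{2n+1} / (2n+1)! \to 0$. Thus they converge to a limit
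$c$, and $c = L(u_t^a) > 0$ for every $a$.

For a bounded Borel set $A$, Lemma~\ref{l:poly} yields
\[
\EE \int_A f_n(Y_a) \, d\Phi_1(a) =
\ell(A) \sum_{j \geq 0} \frac{(-1)^j}{j!} \, J_{12}^{(j)}(t) \, c_{n-j}
\; \longrightarrow \; \ell(A) \, J_{12}(t) \, c
\]
as $n \to \infty$, because the $c_n$ are bounded and the series for $J_{12}(t)$
converges absolutely. Using (\ref{e:bounds}) once more, we obtain
\begin{equation}
\label{e:integrated}
\EE \int_A e^{-Y_a} \, d\Phi_1(a) = \ell(A) \, J_{12}(t) \, c .
\end{equation}
By (\ref{e:CM}), the left hand side is $\int_A L^{(a,1)}(u_t^a) \, da$. As $A$
is arbitrary, (\ref{e:ratio}) follows.
\end{proof}

Theorem~\ref{t:main} contains \cite[Theorem~3]{Lies18}, which assumes
$\sum_k m_k / k! < \infty$. The qualifier `almost all' is left implicit in that
statement. It is present in the Palm moment formula
\cite[Theorem~2]{Lies18} on which the statement rests, and it is unavoidable
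for an arbitrary version, since $P^{(a,1)}$ may be changed at will on a null
set. By the same token, (\ref{e:ratio}) holds at {\em every\/} $a$ for a
suitable version. Indeed, (\ref{e:ratio}) implies that
$c \, J_{12}(t) = \exp[ - \theta \, \ell(B(0,t)) ]$ for some $\theta \geq 0$,
and at the exceptional points one may let $P^{(a,1)}$ be the point mass at the
measure $\theta \, \EE \Psi$. The Appendix shows that one version can even
serve for all $t$.

The proof also yields the unbiasedness of the three estimators in
\cite[Section~5]{Lies18}. With $A$ the eroded observation window, they are
\[
\frac{1}{\ell(A)} \int_A e^{-Y_a} \, da, \qquad
\frac{1}{\ell(A)} \int_A e^{-Y_a} \, d\Phi_1(a), \qquad
\frac{1}{\ell(A)} \int_A Y_a \, d\Phi_1(a).
\]
Under the assumptions of Theorem~\ref{t:main}, the first has mean $c$ and, by
(\ref{e:integrated}), the second has mean $c \, J_{12}(t)$. By
Lemma~\ref{l:poly} for $f(y) = y$, the third has mean
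$\ell(B(0,t)) + J_{12}^{(1)}(t)$, which is the cross $K$-function.

\section{Examples}
\label{S:examples}

Both examples are compound random measures
$\Psi = (\Lambda_1 \ell, \Lambda_2 \ell)$, where the $\Lambda_i$ are
non-negative random variables with mean one and finite moments of all orders.
The $\rho_k$ do not depend on the locations, so $\Psi$ is coverage-reweighted
moment stationary. With $v = \ell(B(0,t))$ we have $Y_a = v \Lambda_2$ and, by
(\ref{e:CM}), $L^{(a,1)}(u_t^a) = \EE[ \Lambda_1 e^{-v \Lambda_2} ]$ for almost
all $a$. Suppose that
\begin{equation}
\label{e:same}
\EE[ \Lambda_1 \Lambda_2^k ] = \EE \Lambda_2^k, \qquad k = 0, 1, 2, \dots
\end{equation}
Then Lemma~\ref{l:poly} for $f(y) = y^k$ reduces to
$\sum_{j=1}^k \binom{k}{j} J_{12}^{(j)}(t) \, m_{k-j} = 0$. By induction,
$J_{12}^{(k)} \equiv 0$ for $k \geq 1$, and $J_{12} \equiv 1$.

\paragraph{Two-point model}

Let $\Lambda_1 = 1$ and let $\Lambda_2$ be $0$ or $2$ with equal probability.
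Then (\ref{e:same}) holds and $m_k \leq (2v)^k$, so the series for $J_{12}(t)$
and $L(u_t^a)$ converge absolutely for every $t$. The cumulant expansion of
$\log L(u_t^a)$, however, is the Taylor series of $\log( (1 + e^{-2vs})/2 )$
about $s = 0$, evaluated at $s = 1$. Its radius of convergence is $\pi / (2v)$,
so it diverges for $v > \pi / 2$. This expansion, which opens the proof in
\cite{Lies18}, is therefore not available in all cases covered by the theorem.

\paragraph{Log-normal model}

Following Stieltjes' example of an indeterminate moment problem \cite{Stie94},
let $Z$ be standard normal and set
\[
\Lambda_1 = 1 + \sin(2 \pi Z), \qquad \Lambda_2 = e^{Z - 1/2}.
\]
For integer $k$ we have
$\EE[ e^{kZ} \sin(2\pi Z) ] = e^{k^2/2 - 2\pi^2} \sin(2 \pi k) = 0$. Hence
(\ref{e:same}) holds and $J_{12} \equiv 1$. On the other hand, for almost all
$a$,
\[
L^{(a,1)}(u_t^a) - L(u_t^a) = \EE\left[ \sin(2\pi Z) \, e^{-v \Lambda_2} \right].
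\]
As a function of $v > 0$, this is the Laplace transform of a non-zero finite
signed measure, so it is analytic and not identically zero. Consequently
(\ref{e:ratio}) fails for all but countably many $t$, and the assumption on the
$m_k$ cannot be omitted from Theorem~\ref{t:main}.

\section{Conclusion}

For a coverage-reweighted moment stationary random measure, the numbers
$J_{12}^{(j)}(t) / j!$ are the coefficients of an identity for polynomials that
needs no growth condition. The ratio formula of \cite{Lies18} is the same
identity for the function $e^{-y}$. The bounds (\ref{e:bounds}) lead from the
one to the other when the series for $J_{12}(t)$ converges absolutely and
$m_k / k! \to 0$.

\section*{Appendix}

\paragraph{Versions of the cumulant densities}

In \cite{Lies18}, the invariance $\xi_k(z + a) = \xi_k(z)$, where $a$ is added
to each location in $z = (z_1, \dots, z_k)$, is required for every $a$ and
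almost all $z$. Since Definition~\ref{d:J} places one argument at the origin,
it presupposes a version that is invariant everywhere. Such a version exists.
Replace $\xi_k(z)$ by the almost everywhere value of $a \mapsto \xi_k(z + a)$
if this function is almost everywhere constant, and by zero otherwise. By
Fubini's theorem this alters $\xi_k$, and the $\rho_k$ given by
(\ref{e:cumulants}), on null sets only. All invariant versions lead to the same
$J_{12}^{(j)}(t)$, because $\ell(A) J_{12}^{(j)}(t)$ is the integral of
$\xi_{j+1}((a,1), (x_1,2), \dots, (x_j,2))$ over $a \in A$ and
$x_1, \dots, x_j \in B(a,t)$.

\paragraph{Versions of the Palm distributions}

The following complement is not used in the proof of Theorem~\ref{t:main}.

\begin{res}
Let $\Psi$ be coverage-reweighted moment stationary and let $T$ be the set of
$t$ that satisfy the assumptions of Theorem~\ref{t:main}. There is a version of
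the Palm distributions for which (\ref{e:ratio}) holds for all $a \in \R^d$ and
all $t \in T$.
\end{res}

\begin{proof}
Start from any version. The functions $G_a(t) = - \log L^{(a,1)}(u_t^a)$ are
finite, non-negative, non-decreasing and right-continuous in $t$. Let $T_0$
consist of a countable dense subset of $T$ and the countably many points of $T$
that are isolated from the right. By Theorem~\ref{t:main}, the $G_a$ with $a$
outside some Borel null set $N$ agree on $T_0$, and hence on $T$. For each
$t \in T$ almost all of these $a$ satisfy (\ref{e:ratio}), so all of them do.

Fix $b \notin N$ and a direction. For $a \in N$, redefine $P^{(a,1)}$ so that
$\Phi_1 = 0$ and $\Phi_2$ is a Poisson process on the half-line from $a$ in
that direction, with on average $G_b(t) / (1 - e^{-1})$ points in $B(a,t)$ for
each $t \geq 0$. Then $\EE^{(a,1)} e^{-Y_a} = e^{-G_b(t)}$, as required.
\end{proof}

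\end{document}
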